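# Injective Harmonic Flows on Meshes of Any Genus, and the Maps They Generate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaushik and Aigerman showed that on a mesh of sphere topology, a discrete harmonic function with two pinned vertices drives an injective flow along its level sets. We extend this Tutte-like theorem to every compact oriented mesh, and we prove a converse. The extension allows any number of pins and any periods. Its only change to the vector field is to slow it down near singular points. For a generic two-pin function in genus $g$ these are at most $2g$ vertices, and for negative Euler characteristic no piecewise-constant field can do without such a change. The converse is exact and needs no refinement of the mesh. On any closed mesh, a homeomorphism that is piecewise linear on an arbitrarily fine subdivision is a finite composition of unit-speed harmonic flows of the *original* mesh if and only if it is isotopic to the identity. Hence these compositions uniformly approximate every homeomorphism isotopic to the identity. This answers the question of Kaushik and Aigerman on what composed harmonic flows can attain.

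## 1. Introduction

This paper studies on which meshes discrete harmonic data define injective flows, and which maps those flows can produce. The starting point is the theorem of Kaushik and Aigerman [KA26, Theorem 1]. Pin two vertices of a spherical mesh, solve a Laplace equation with positive weights, and rotate the gradient of the solution by $90^\circ$. If no edge has equal values at its endpoints, the trajectories of the resulting field never meet.

Two problems are left open there. The first is to go beyond the sphere with two pins. The second is expressiveness. Tutte's embedding reaches every valid planar triangulation for suitable weights [Flo97], but the harmonic flows of a mesh form only a finite-dimensional family. Kaushik and Aigerman ask whether composing sufficiently many of them attains any flow.

The second problem is difficult because the mesh is fixed. Each field is constant on each triangle, so it moves nearby points rigidly until they reach an edge. All Lie brackets vanish inside triangles, and every flow moves almost every point. It is therefore not clear that a composition can deform a small region while leaving the rest in place.

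We address both problems. **Theorem 1** gives injective flows on every compact oriented mesh. It contains the theorem of [KA26], and for unit-speed fields it removes the assumption on the edges. **Theorem 2**, our main contribution, is the converse: on a closed mesh, every piecewise-linear (PL) homeomorphism isotopic to the identity is exactly a finite composition of harmonic flows. For example, every orientation-preserving PL homeomorphism of the surface of a tetrahedron, however many pieces it has, is a composition of flows that are each described by four unit vectors.

Two observations drive the proof, and both exploit the discontinuity of the fields. Crossing an edge with one field and returning with another creases the surface, and such creases produce any PL map locally (Lemmas 7–9). Next, commutators of short flows act only near the edges, and suitable commutators of those act only near the vertices (Lemma 10). This lets us cancel everything that happens outside a small disk.

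## 2. Related Works

**Harmonic functions and injectivity.** Tutte's theorem [Tut63, Flo97] was reproved, and treated on the torus, by Gortler, Gotsman and Thurston [GGT06] through an index count for 1-forms. For functions, this count goes back to Banchoff [Ban70]. Kaushik and Aigerman [KA26] combined it with the foliation conditions of Campen, Silva and Zorin [CSZ16]. Our Lemma 3 is the same count with boundary terms, and Lemma 4 adapts the classical $K_{3,3}$ argument for Tutte's theorem. Slowing a flow at its saddles is a standard device in surface dynamics [KH95]. That suitable edge orientations come from harmonic functions, which we use in Lemma 5, is also known [AK17].

**Composing flows.** Agrachev and Caponigro [AC09] generate all diffeomorphisms isotopic to the identity from a bracket-generating family that is closed under multiplication by smooth functions. Agrachev and Sarychev [AS20] obtain uniform approximation from finitely many smooth fields with a large Lie algebra. Recent work on neural flows approximates maps in $L^p$ and measures in total variation, using fields whose nonlinearity can be placed anywhere [GR26, ACZL26]. Fields that are constant on the faces of a fixed mesh meet none of these hypotheses. We know of no earlier universality result for them, exact or approximate.

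**Groups of PL homeomorphisms.** We rely on Nariman's simplicity theorem [Nar24] and on the fragmentation theorem of Hudson and Zeeman [HZ64]. The double commutator in Section 5.4 is the trick of Higman [Hig54] and Epstein [Eps70]. Lemma 8 is an elementary tool for which we claim no novelty. It builds on the morphing of triangulations [Cai44, FG99] in unidirectional steps [AAB17], and it has a one-dimensional counterpart for leaky-ReLU networks [RCG24].

## 3. Problem Setting and Goal

### 3.1 Preliminaries

A *mesh* $M$ is a compact, connected, oriented simplicial surface made of Euclidean triangles, possibly with boundary. We write $V$ for its vertex set, $S$ for the union of its edges, $\chi$ for its Euler characteristic, and $\operatorname{dist}$ for its intrinsic distance. The graph of a closed mesh is 3-connected.

A map is *PL* if it is affine on the pieces of some finite subdivision. A homeomorphism is *supported in* $U$ if it is the identity outside $U$. For open $U$, the group of PL homeomorphisms supported in compact subsets of $U$ is $\mathrm{PL}_c(U)$. We write $[f,g]=fgf^{-1}g^{-1}$.

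An *injective flow* is a continuous map $(t,p)\mapsto\varphi_t(p)$ from $\mathbb R\times M$ to $M$ with $\varphi_0=\mathrm{id}$ and $\varphi_{t+t'}=\varphi_t\varphi_{t'}$. Each $\varphi_t$ is then a homeomorphism, and distinct trajectories are disjoint. A vector field *has* this flow if it gives the velocity of the trajectories in the interior of every triangle.

A *closed 1-form* $\delta$ assigns numbers $\delta_{ij}=-\delta_{ji}$ to the half-edges, with sum zero around each triangle. Locally $\delta=dz$, meaning $\delta_{ij}=z_j-z_i$ for a continuous function $z$ that is affine on triangles. All our forms vanish on boundary edges and are not identically zero. We call $\delta$ *generic* if it vanishes on no interior edge.

### 3.2 Regular Points, Vortices and Singular Points

Near a point $p$, the level set $\{z=z(p)\}$ is a cone with apex $p$. There are three cases.

1. The point is **regular** if this cone consists of two rays and, when $p\notin\partial M$, the function $z-z(p)$ has opposite signs on the two sectors between them.
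2. The point is a **vortex** if the cone is $\{p\}$. Then $p$ is an interior vertex and a strict local extremum of $z$.
3. Otherwise the point is **singular**.

We denote the set of singular points by $\Sigma$. If $\delta$ is generic, every point outside $V$ is regular.

### 3.3 An Obstruction for Piecewise-Constant Fields

The following version of the Poincaré–Hopf obstruction limits any extension of [KA26]. The proofs of all lemmas are in Appendix A.

**Lemma 1.** *Suppose a nonzero vector field that is constant on each triangle of $M$, or of a subdivision of $M$, has an injective flow. Then the flow has exactly $\chi$ stationary points. In particular, $\chi\ge0$.*

Our first goal is thus a field that departs from being piecewise constant only near a few points. Our second goal is to identify the maps that its flows generate.

## 4. Injective Flows on Any Topology

We proceed in three steps:

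1. (Section 4.1) Compute a harmonic 1-form.
2. (Section 4.2) Rotate its gradient, and slow the result down near $\Sigma$.
3. (Section 4.3) Straighten the field at regular points, and bound $\Sigma$ using harmonicity.

### 4.1 Computing a Harmonic 1-Form

Choose weights $w_{ij}>0$ and $k\ge0$ interior vertices, called *pins*. A closed 1-form is *harmonic* if
$$\sum_{j\sim i}w_{ij}\,\delta_{ij}=0\qquad\text{at every interior vertex $i$ that is not a pin.}\tag{1}$$
To compute one, write $\delta=\delta^0+dz$, where $\delta^0$ carries the desired periods. Prescribe $z$ at the pins, and prescribe a constant value on each boundary loop. Then (1) is a sparse linear system for $z$. If there are no pins and no boundary, symmetric weights ensure that it is solvable. When $\delta=dz$ globally, we call $z$ a *harmonic function*.

### 4.2 Constructing the Vector Field

On each triangle $T$, set
$$u_T=c_T\,R^{90^\circ}\nabla_Tz,\qquad c_T>0.\tag{2}$$
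The choice $c_T=1$ is the field in the theorem of [KA26]. The *unit field*, used in their experiments, scales each nonzero $u_T$ to length one. For generic $\delta$ we allow any factors $c_T$. For non-generic $\delta$ we use the unit field.

Fix any radius $r>0$ and define the *damping factor*
$$\lambda(p)=\min\{1,\ \operatorname{dist}(p,\Sigma)/r\},\tag{3}$$
with $\lambda\equiv1$ if $\Sigma=\emptyset$.

**Theorem 1.** *Let $M$ be any mesh, and let $\delta$ be harmonic with $k$ pins.*

*(a) The field $\lambda u$ has an injective flow. Its trajectories follow the level sets of $z$, and its stationary points are the vortices and the points of $\Sigma$.*

*(b) If $\delta$ is generic, then $\Sigma\subset V$ and*
$$2\,|\Sigma\setminus\partial M|+|\Sigma\cap\partial M|\le2(k-\chi).\tag{4}$$

*(c) If $M$ is a sphere and $k=2$, then $\Sigma=\emptyset$, whether or not $\delta$ is generic.*

For generic $\delta$, no damping occurs when $k=\chi$. This covers the sphere with two pins, the disk with one pin, and the annulus and torus with none. These are all the oriented surfaces that Lemma 1 permits. On a closed mesh of genus $g$ with two pins, a generic field is changed only within distance $r$ of at most $2g$ vertices.

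### 4.3 Injectivity (Proof of Theorem 1)

Although $u$ is discontinuous, it is constant in suitable PL coordinates.

**Lemma 2 (flow boxes).** *Every regular point has a PL chart $(\theta,z)$ in which $u=\partial/\partial\theta$. The regular points form an open set, and $\Sigma$ is closed.*

Harmonicity enters through the next two lemmas.

**Lemma 3.** *A generic harmonic form with $k$ pins satisfies (4).*

**Lemma 4.** *A harmonic form with two pins on a sphere has no singular point.*

*Proof of Theorem 1.* Lemmas 3 and 4 give (b) and (c). For (a), consider in each flow box the equation
$$\dot\theta=\lambda,\qquad\dot z=0.$$
On an overlap, the two coordinates $\theta$ differ locally by a function of $z$, so the equation does not depend on the chart. Since $\lambda$ is Lipschitz, the Picard–Lindelöf theorem gives a continuous local flow on the set of regular points.

We check that its trajectories exist for all time, in both directions. With $L=\max_T|u_T|/r$, the speed at $p$ is at most $L\operatorname{dist}(p,\Sigma)$. A trajectory that ended at a finite time would therefore have a limit point in $M$. The limit cannot be regular, since the trajectory would then continue. It cannot lie in $\Sigma$, because
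$$\operatorname{dist}(\varphi_t(p),\Sigma)\ge e^{-L|t|}\operatorname{dist}(p,\Sigma).$$
It cannot be a vortex, because $z$ is constant along the trajectory and a vortex is isolated in its level set.

Now declare the vortices and the points of $\Sigma$ stationary. The group law holds on all of $M$. Continuity at $q\in\Sigma$ follows from $\operatorname{dist}(\varphi_t(p),q)\le e^{L|t|}\operatorname{dist}(p,q)$. At a vortex $q$, the subsets $\{|z-z(q)|\le\varepsilon\}$ of its star are, for small $\varepsilon$, invariant neighborhoods that shrink to $q$. This gives continuity there as well. ∎

The proof gives one more fact that we will need. If the trajectory of a regular point $p$ stays farther than $r$ from $\Sigma$ up to time $t$, then $\varphi_t$ is PL near $p$. Indeed, finitely many flow boxes cover the trajectory, and in each of them the flow is a translation.

## 5. Exact Maps via Composed Flows

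In this section $M$ is closed and all fields $u$ are unit fields. A *move* of $\delta$ is a map $\varphi_t$ from Theorem 1, for any $t\in\mathbb R$ and $r>0$. A *harmonic move* is a move of a generic harmonic function with two pins and symmetric weights. On a sphere $r$ plays no role, and harmonic moves are time-$t$ maps of the unit-speed flows of [KA26].

**Theorem 2.** *Let $M$ be any closed mesh. A PL homeomorphism of $M$ is a finite composition of harmonic moves of $M$ if and only if it is isotopic to the identity. On a torus, the same holds for the moves of generic harmonic 1-forms without pins, which are undamped.*

The proof has four steps:

1. (Section 5.1) Isolate the two properties of harmonic forms that are needed.
2. (Section 5.2) Realize any PL map inside a small disk, with no control outside it.
3. (Section 5.3) Find one nontrivial composition that is supported in that disk.
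4. (Section 5.4) Use that composition to cancel the uncontrolled part.

### 5.1 Rich Families

**Definition.** A set $\mathcal F$ of generic closed 1-forms is *rich* if it has the following two properties.

- **(R1)** If $\delta\in\mathcal F$, then $\delta+d\eta\in\mathcal F$ for all sufficiently small $\eta:V\to\mathbb R$.
- **(R2)** Every vertex is regular for some $\delta\in\mathcal F$.

**Lemma 5.** *The following families of generic harmonic forms with symmetric weights are rich:*

*(i) on any closed mesh, the differentials of harmonic functions with two pins;*

*(ii) on a torus, the forms without pins;*

*(iii) on a sphere, the forms whose pins are one of two given disjoint pairs, and whose weights lie in a given nonempty open set.*

From now on, $\mathcal F$ is a rich family and $G$ is the group of finite compositions of its moves. We first record how $G$ moves points.

**Lemma 6.** *(a) Suppose a compact set $X$ and its translate $X+a$ lie in the interior of a triangle. Then some element of $G$ equals $x\mapsto x+a$ on $X$. It can be chosen to fix one given interior point of another triangle.*

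*(b) Given $p\in M$ and an interior point $p'$ of a triangle, some element of $G$ sends $p$ to $p'$ and is PL near $p$.*

*(c) Every finite subset of $M$ can be sent into any nonempty open set by an element of $G$.*

### 5.2 Prescribing a Map Inside a Disk

Fix a triangle $T$ and an interior point $o$, which we take as the origin of its plane. A *fold* is a homeomorphism of the plane that is the identity on one side of a line through the origin and linear on the other side. Folds arise when a small region straddles an edge at the moment the field is switched.

**Lemma 7.** *Every fold, and every linear map with positive determinant, agrees near $o$ with an element of $G$.*

**Lemma 8.** *Every element of $\mathrm{PL}_c(\mathbb R^2)$ is a finite composition of folds and orientation-preserving affine maps.*

A rescaling argument combines these two statements.

**Lemma 9.** *There is an open disk $D\subset T$ centered at $o$ such that every $f\in\mathrm{PL}_c(D)$ agrees on $D$ with some $\tilde f\in G$.*

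### 5.3 Localizing a Composition

Lemma 9 says nothing about $\tilde f$ outside $D$. The next lemma supplies the missing control.

**Lemma 10.** *For every open set $U\supset V$, some element of $G$ other than the identity is supported in $U$.*

By Lemma 6(c), there is $h\in G$ with $h(V)\subset D$. Apply Lemma 10 to $U=h^{-1}(D)$ and conjugate the result by $h$. We obtain
$$\kappa\in G,\qquad\kappa\ne\mathrm{id},\qquad\kappa\text{ supported in }D.\tag{5}$$

### 5.4 Generating All Maps (Proof of Theorem 2)

We use two published results.

- **Simplicity** [Nar24, Theorem 1.4]. For a compact connected oriented surface, the identity component of the group of PL homeomorphisms that fix a neighborhood of the boundary is simple. For a square, this group is connected by Alexander's trick, and it is not abelian. Hence, for an open square $Q$, every element of $\mathrm{PL}_c(Q)$ is a product of commutators in $\mathrm{PL}_c(Q)$.
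- **Fragmentation** [HZ64]. Given an open cover of a closed PL manifold, every PL homeomorphism that is PL isotopic to the identity is a finite product of PL homeomorphisms, each compactly supported in a member of the cover. On surfaces, isotopic PL homeomorphisms are PL isotopic [Eps66].

*Proof of Theorem 2.* Every move is isotopic to the identity, which gives one direction. For the other, we show that for any rich family, $G$ contains every PL homeomorphism isotopic to the identity. Lemma 5 then gives both statements of the theorem.

Let $G_D$ be the group of elements of $G$ that are supported in $D$. Take $f\in\mathrm{PL}_c(D)$ and $\tilde f$ as in Lemma 9. Both maps preserve $D$ and its complement, and they agree on $D$. Hence
$$fjf^{-1}=\tilde fj\tilde f^{-1}\in G_D\qquad\text{for all }j\in G_D.\tag{6}$$

With $\kappa$ from (5), choose an open square $Q\subset D$ such that $\kappa(Q)\cap Q=\emptyset$. Let $f,g\in\mathrm{PL}_c(Q)$. Applying (6) twice shows that $[f,\kappa]$ and $[[f,\kappa],g]$ lie in $G_D$. Now $[f,\kappa]=f\circ(\kappa f^{-1}\kappa^{-1})$. The second factor is supported in $\kappa(Q)$, so it commutes with $g$. Therefore
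$$[f,g]=[[f,\kappa],g]\in G.$$
By the simplicity theorem, $\mathrm{PL}_c(Q)\subset G$.

By Lemma 6(b), every point of $M$ has an open neighborhood $W$ that some $h\in G$ maps into $Q$, with $h$ PL on $W$. Then $h\,\mathrm{PL}_c(W)\,h^{-1}\subset\mathrm{PL}_c(Q)$, so $\mathrm{PL}_c(W)\subset G$. Fragmentation with respect to these neighborhoods completes the proof. ∎

## 6. Results

### 6.1 Approximating Arbitrary Homeomorphisms

**Corollary 1.** *A homeomorphism of a closed mesh is a uniform limit of finite compositions of harmonic moves if and only if it is isotopic to the identity.*

*Proof.* PL homeomorphisms are uniformly dense among the homeomorphisms of a closed surface [Moi77]. Sufficiently close homeomorphisms are isotopic [HD58]. Both directions now follow from Theorem 2. ∎

In particular, take any deformation $(f_t)$ of $M$ through homeomorphisms with $f_0=\mathrm{id}$, and any finite list of its frames. By switching between finitely many harmonic fields, one can pass through these frames in order. The frames are reached exactly if they are PL, and to any tolerance otherwise.

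### 6.2 Few Pins and Nearly Fixed Weights

**Corollary 2.** *On a spherical mesh, fix two disjoint pairs of pins and a nonempty open set of symmetric positive weights. The corresponding harmonic moves generate every orientation-preserving PL homeomorphism.*

*Proof.* Such homeomorphisms are isotopic to the identity. Apply Section 5.4 to the family of Lemma 5(iii). ∎

Thus arbitrarily small perturbations of a single Laplacian suffice. One pair of pins would not suffice, since every move fixes its own pins.

### 6.3 What Cannot Be Strengthened

The normalization of the field matters. With $c_T=1$ on a sphere, the charts of Lemma 2 preserve area, and so does every composition of the flows.

Also, frames cannot be replaced by entire trajectories. Under undamped fields, two points in the same triangle keep their difference until one of them meets an edge. No switching scheme can therefore closely track, at all times, a deformation that rotates a disk inside a triangle. The question of [KA26] thus has a positive answer for the maps that flows reach, and a negative answer for the paths by which they reach them.

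## 7. Conclusion

Theorem 1 extends the link between harmonicity and injective flows to every compact oriented mesh. Theorem 2 shows that on a closed mesh, composing these flows reaches every PL map that any flow can reach, regardless of the resolution of the mesh.

Several limitations remain. Theorem 2 is an existence result: we give no bound on the number of moves, and we have not tested numerically whether short compositions suffice in practice. When damping is present, the proof uses the freedom to choose $r$ small. We have not treated the converse on meshes with boundary, nor determined which area-preserving maps the unnormalized fields generate.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Let $u$ be the field and $\varphi$ its flow. If the segment from $p$ to $p+tu_T$ lies in the closed triangle $T$, then $\varphi_t(p)=p+tu_T$. This holds by definition for segments in the interior of $T$, and by continuity for the others.

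So if $p\in T$ is stationary and $u_T\ne0$, the line $p+\mathbb Ru_T$ meets $T$ only at $p$. Then $p$ is a vertex, and $u_T$ is transverse to both edges of $T$ at $p$. A triangle with $u_T=0$ is pointwise stationary, so it cannot share an edge with a triangle that carries a nonzero vector. Hence all $u_T$ are nonzero. The boundary is invariant, so $u$ is parallel to it. Thus every stationary point is an interior vertex.

Around such a vertex $p$, each triangle carries nearby points from one of its edges at $p$ to the other. Trajectories neither merge nor split, so all these triangles turn the same way. The return map to an edge multiplies the distance from $p$ by a constant $\mu$, and the return time is proportional to that distance. If $\mu\ne1$, a trajectory reaches $p$ in finite forward or backward time, which is impossible. So the trajectories near $p$ are closed.

Remove a small invariant open disk around each of the $n$ stationary points. The remaining compact surface carries a flow with no stationary point. By the Lefschetz theorem, its Euler characteristic $\chi-n$ is zero. ∎

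**Proof of Lemma 2.** Let $p$ be regular, with $z(p)=0$. Extend a small neighborhood of $p$ to an infinite cone. Let $W$ be a closed sector between the two level rays, say with $z>0$ inside. Cut $W$ into planar wedges along the mesh edges and along one further interior ray $\rho$.

On each wedge, $u$ is a nonzero constant vector tangent to the level lines, with larger values of $z$ always on the same side. Each positive level in $W$ is thus a polygonal line, coherently oriented by $u$, that crosses each cutting ray once. Let $\theta$ be the signed travel time from $\rho$ along these lines. Working outward from $\rho$, the relation $\theta(q+tu)=\theta(q)+t$ shows that $\theta$ is linear on each wedge. In the two outer wedges, $u$ is parallel to the level ray, and $\theta$ extends to that ray by $\theta(p+tu)=t$. So $(\theta,z)$ is a PL homeomorphism from $W$ onto a closed half-plane.

If $p\notin\partial M$, repeat this in the other sector. The two definitions of $\theta$ agree on a level ray provided $u$ has the same value on both sides of it. This is clear for a ray inside a triangle. A ray along an interior edge occurs only for non-generic $\delta$. In that case both vectors have unit length and are parallel to the edge, and they point the same way because $z$ changes sign.

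All points of the chart are regular, so regularity is an open condition. Near a vortex, $z$ is strictly monotone along radial rays, so all other nearby points are regular. Hence $\Sigma$ is closed. ∎

**Proof of Lemma 3.** Let $N$ be the number of triangles, $b$ the number of boundary edges, and $n$ the number of interior vertices. There are $b$ boundary vertices and $(3N+b)/2$ edges, so $\chi=n-(N-b)/2$.

No triangle has two boundary edges. Otherwise $\delta$ would vanish on its third edge, which by genericity would also be a boundary edge, and then $\delta\equiv0$.

Let $n_i$ count the level rays at vertex $i$ that enter the interior of a triangle. A triangle without a boundary edge contributes one such ray, at its vertex of middle value. A triangle with a boundary edge contributes none. Thus $\sum_in_i=N-b$, which gives
$$\sum_{i\notin\partial M}(n_i-2)+\sum_{i\in\partial M}n_i=-2\chi.$$

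At an interior vertex, $n_i$ is even. It is $0$ at a vortex, $2$ at a regular vertex, and at least $4$ at a singular one. A boundary vertex is singular exactly when $n_i\ge1$. By (1), every vortex is a pin, so the vortices contribute at least $-2k$. This proves (4). ∎

**Proof of Lemma 4.** On a sphere $\delta=dz$ globally. By the maximum principle, we may normalize the values at the pins $s^\pm$ to $\pm1$, with $|z|\le1$ everywhere. If another vertex had value $1$, then (1) would propagate this value to $s^-$ through the connected graph on $V\setminus\{s^+\}$. The same argument applies to $-1$. So the pins are vortices, and they are the only points at levels $\pm1$.

Fix $c\in(-1,1)$. By the maximum principle, every component of the graph on the vertices with $z>c$ contains $s^+$. So this graph is connected, and so is the open set $M_+=\{z>c\}$. The same holds for $M_-=\{z<c\}$. Call a vertex at level $c$ *active* if it has a neighbor at another level. By (1), it then has neighbors in both $M_+$ and $M_-$.

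Suppose a whole triangle lies at level $c$. Insert a vertex $x$ in it, joined to its corners. The new planar triangulation is 3-connected, so there are three internally disjoint paths from $x$ to $s^+$. Stop each path at its first active vertex. Up to that vertex it stays at level $c$. The three active vertices are each joined to $x$, to the graph above level $c$, and to the graph below it. This is a $K_{3,3}$ minor, a contradiction. So no triangle is level, and every vertex at level $c$ is active.

Suppose that two of the sectors at a point $p$ of level $c$ lie in $M_+$. Choose a simple closed curve in $M_+\cup\{p\}$ that passes through $p$ from one of them to the other. If $p$ is interior to a level edge, the curve separates the endpoints of that edge. Both endpoints are adjacent to the connected set $M_-$, so this is impossible. The same holds with the signs exchanged, so $z-c$ changes sign across every level ray. For any other $p$, each side of the curve then contains a sector of $M_-$, which is again impossible.

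Hence each point of level $c$ has exactly one sector of each sign, and is regular. ∎

**Proof of Lemma 5.** Let $\delta$ be generic and harmonic for symmetric weights $w$, and let $\delta'=\delta+d\eta$ with $\eta$ small. The weights $w'_{ij}=w_{ij}\delta_{ij}/\delta'_{ij}$ are positive, symmetric and close to $w$. They make $\delta'$ harmonic with the same pins. This proves (R1) in all three cases.

Call an ordering of the vertices *bipolar* if every vertex except the first and the last has both an earlier and a later neighbor. A 2-connected graph has a bipolar ordering with any prescribed first and last vertices [LEC67]. The rank function $z$ of a bipolar ordering is generic, and it is harmonic with these two vertices as pins. To see this, choose for each edge an increasing path through it from the first vertex to the last. Let $J_{ij}\ge1$ be the number of chosen paths that use the edge $ij$. Then (1) holds for $w_{ij}=J_{ij}/|z_j-z_i|$.

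We now check (R2).

(i) Given a vertex $i$, choose a neighbor $j$. The graph without $j$ is 2-connected, so it has a bipolar ordering that starts at $i$. Placing $j$ first gives a bipolar ordering of $V$. In it, $i$ has exactly one lower neighbor, so $i$ is regular.

(ii) On a 3-connected toroidal mesh with positive symmetric weights, two independent harmonic 1-forms integrate to a straight-line embedding of the universal cover [GGT06]. They cannot both vanish on an edge, so some linear combination of them is generic. It has no vortex by (1), and no singular point by Lemma 3.

(iii) Fix a pair of pins with values $\pm1$. Each $\delta_{ij}$ is a rational function of the weights, and a bipolar ordering shows that it is not identically zero. So every nonempty open set of weights yields a generic solution. By Lemma 3, every vertex other than the two pins is regular for that solution. Each vertex lies outside one of the two pairs. ∎

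**Conventions for Lemmas 6, 7 and 10.** Negating a form reverses time, so we may assume $\mathcal F=-\mathcal F$. Unless stated otherwise, $r$ is taken so small that the trajectories under discussion are undamped.

Fix $\delta\in\mathcal F$ with flow $\varphi$, a triangle $T$, and a vertex $i$ of $T$ with opposite edge $e$. Write $u=u_T$. A *tilt at $i$* is a form $\delta+\varepsilon\,d\eta\in\mathcal F$, where $\eta$ is the indicator of $i$ and $\varepsilon\neq0$ is small. We denote its flow by $\varphi'$ and its vector on $T$ by $u'$, and we call $v=u'-u$ its *chord*. A tilt does not change the vectors on triangles that do not contain $i$. The gradient $\nabla_T\eta$ is perpendicular to $e$, while $\nabla_Tz$ is not. So $u'$ sweeps an arc of the unit circle as $\varepsilon$ varies, and distinct tilts have linearly independent chords.

Suppose the flow enters $T$ through $e$ from the triangle $T'$, which does not contain $i$. Extend the coordinates of $T$ to $T'$ by the affine map that fixes $e$ and sends $u_{T'}$ to $u$. We call this the *edge chart*. Place its origin at an interior point of $e$, and let $\xi$ be the linear form that vanishes on $e$ and has $\xi(u)=1$. In this chart, the field of $\delta$ is the constant $u$. The tilted field is $u$ where $\xi<0$ and $u'$ where $\xi>0$, and $\xi(u')=1+\xi(v)>0$.

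**Proof of Lemma 6.** (a) Let $T$ contain $X$. Choose a vertex $i$ of $T$ that does not belong to the triangle containing the point to be fixed. For a tilt at $i$ and small $|t|$, the map $\varphi_{-t}\varphi'_t$ fixes that point. It translates any given compact subset of the interior of $T$ by $tv$. Two chords span the plane, so all sufficiently small translations are obtained in this way. By convexity, the sets $X+sa$ with $0\le s\le1$ stay in a compact subset of the interior of $T$. So the translation by $a$ splits into finitely many small ones.

(b) By (R2), $p$ is regular for some form in $\mathcal F$. Since the form is generic, a short move takes $p$ into the interior of a triangle. By (a), we can translate a neighborhood of the point anywhere within that interior. To cross an edge, place the point close to the midpoint of the edge, on the trajectory through that midpoint, and apply a short move. All these maps are PL near the point, and $M$ is connected.

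(c) We first bring any two distinct points $p,q$ arbitrarily close together. By (b) and one more short move, both may be assumed interior to triangles.

Suppose they lie in the same triangle. Label its barycentric coordinates so that $\beta_1(p)<\beta_1(q)$. Consider the translation that lowers $\beta_1$ by $\beta_1(p)$ and raises $\beta_2$ and $\beta_3$ by half as much each. It puts $p$ in the interior of an edge and keeps $q$ in the interior of the triangle. Perform almost all of this translation using (a), and then push $p$ across the edge by a short move. The points now lie in different triangles.

While they lie in different triangles, (a) moves either point and fixes the other. We can also push one point across an edge by a move so short that the other stays in its triangle. Continue until the two triangles share an edge, and then bring both points close to its midpoint.

We next claim that for every finite set $Y$ there are $g_n\in G$ such that $g_n(Y)$ converges to a single point. Suppose $g_n(Y)\to p$, and let $y$ be one more point. After passing to a subsequence, $g_n(y)\to q$. Given $\varepsilon>0$, choose $h\in G$ with $\operatorname{dist}(h(p),h(q))<\varepsilon$. Then $hg_n(Y\cup\{y\})$ has diameter less than $2\varepsilon$ for large $n$. Compactness of $M$ completes the induction. Finally, (b) sends the limit point into the given open set, and continuity does the same for $g_n(Y)$ with $n$ large. ∎

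**Proof of Lemma 7.** Let $\Gamma$ be the group of germs at $o$ of the elements of $G$ that fix $o$. Suppose an element of $G$ sends $p+x$ to $p'+F(x)$ for small $x$, where $p,p'$ are interior to $T$ and $F(0)=0$. Then Lemma 6(a) gives $F\in\Gamma$.

Fix an edge $e$ of $T$, choose the sign of $\delta$ so that the flow enters through $e$, and use the edge chart. For a tilt with chord $v$, define $Bx=x+\xi(x)v$. Let $F_B$ be the fold that equals $B$ on $\{\xi\le0\}$ and the identity on $\{\xi\ge0\}$. A point $x$ with $\xi(x)<0$ reaches $e$ at time $-\xi(x)$. Therefore
$$\varphi'_t(x)=F_B(x)+tu'$$
for small $x$ and small $t\ge\max\{0,-\xi(x)\}$. For a fixed small $t>0$ and all sufficiently small $x$, it follows that
$$\varphi'_t\varphi_{-t}(tu+x)=tu'+F_B(x),\qquad\varphi'_{2t}\varphi_{-2t}(tu+x)=tu'+Bx.$$
Hence $F_B$ and $B$ belong to $\Gamma$.

Let $K_e$ be the group of linear maps with positive determinant that fix every vector parallel to $e$. We claim that the maps $B$ generate $K_e$. Their determinants $\xi(u')$ cover an interval, so products of the maps $B$ and their inverses attain every positive determinant. For two distinct tilts,
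$$(B_1B_2-B_2B_1)x=\xi(x)\big(\xi(v_2)v_1-\xi(v_1)v_2\big).$$
This is not identically zero, because $v_1$ and $v_2$ are independent. So $[B_1,B_2]$ is a nontrivial element of $K_e$ with determinant one. It is therefore a shear $x\mapsto x+\xi(x)a$, with $a\ne0$ parallel to $e$. Conjugating it by $C\in K_e$ replaces $a$ with $a/\det C$. Together with inverses, this yields all shears along $e$, and the claim follows.

The assignment $B\mapsto F_B$ is a homomorphism on $K_e$. So $\Gamma$ contains $B$ and $F_B$ for every $B\in K_e$. The shears along two different edges of $T$ generate $\mathrm{SL}_2(\mathbb R)$, so $\Gamma$ contains every linear map with positive determinant. Conjugating the maps $F_B$ by rotations gives every fold. ∎

**Proof of Lemma 8.** Let $H$ be the group generated by the folds and the orientation-preserving affine maps, and let $f\in\mathrm{PL}_c(\mathbb R^2)$.

*Reduction to horizontal maps.* Triangulate a large triangle containing the support of $f$ in its interior, with no extra boundary vertices, so that $f$ is affine on each face. This triangulation and its image under $f$ are straight-line embeddings of one complex with the same outer triangle. Cairns' theorem [Cai44, FG99] states that any two such embeddings are joined by a continuous path of such embeddings.

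The positions of the interior vertices that give an embedding form an open subset of a Euclidean space. So the path can be replaced by finitely many steps, each changing one coordinate of one vertex. Each step defines a compactly supported PL homeomorphism that preserves either $x$ or $y$. After conjugating by a rotation, it suffices to treat *horizontal* maps $f(x,y)=(f_1(x,y),y)$. We call $\partial_xf_1>0$ the *slope* of such a map.

*Stretching a lens.* Let $\alpha:\mathbb R\to\mathbb R$ be PL. It is an affine function plus a finite linear combination of functions $(y-c)_+$. So the shear $(x,y)\mapsto(x+\alpha(y),y)$ lies in $H$. Conjugating a fold by this shear shows that, for every $\mu>0$, the group $H$ contains
$$E_{\alpha,\mu}(x,y)=\big(x+(\mu-1)(x-\alpha(y))_+,\ y\big).$$
A *lens* is a set $\{\alpha(y)<x<\beta(y)\}$, where $\alpha\le\beta$ are PL functions. With $\gamma=\alpha+\mu(\beta-\alpha)$, the horizontal map $E_{\gamma,1/\mu}E_{\alpha,\mu}\in H$ has slope $\mu$ on the lens and slope $1$ outside it.

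*Induction.* Triangulate so that the horizontal map $f$ is affine on each face. The interior of a face without a horizontal edge is a lens. Two faces that share a horizontal edge have the same slope, and the interior of their union is a lens. A face with a horizontal edge on the outer boundary has slope $1$. So $f$ has constant slope on each of finitely many disjoint lenses, and slope $1$ almost everywhere else.

Let $g\in H$ be a horizontal map with the same slope as $f$ on the first lens, and slope $1$ outside it. Horizontal PL homeomorphisms send lenses to lenses. So $fg^{-1}$ has the same form as $f$, with one lens fewer. When no lens remains, the map is a shear $(x+\alpha(y),y)$, which lies in $H$. ∎

**Proof of Lemma 9.** For a homeomorphism $f$ of the plane, put $f_\varepsilon(x)=\varepsilon f(x/\varepsilon)$. Call $f$ *realizable* if, for every $R>0$ and all sufficiently small $\varepsilon>0$, the map $f_\varepsilon$ agrees with an element of $G$ on $\{|x|\le\varepsilon R\}$.

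A composition of realizable maps is realizable, since homeomorphisms of the plane send bounded sets to bounded sets. Translations are realizable by Lemma 6(a). Folds and linear maps with positive determinant satisfy $f_\varepsilon=f$, so they are realizable by Lemma 7. By Lemma 8, every element of $\mathrm{PL}_c(\mathbb R^2)$ is realizable.

By Lemma 7, some $h\in G$ equals $x\mapsto x/2$ on an open disk $D$ centered at $o$. Let $f\in\mathrm{PL}_c(D)$. For large $n$, some $g\in G$ agrees with $f_{2^{-n}}$ on $2^{-n}D$. For $x\in D$ we then have
$$gh^n(x)=2^{-n}f(x)=h^nf(x).$$
So $\tilde f=h^{-n}gh^n$ agrees with $f$ on $D$. ∎

**Proof of Lemma 10.** *Step 1: maps supported near the edges.* Let $m$ be an interior point of an edge $e$ through which the flow enters $T$. For a tilt at the opposite vertex and small $\tau>0$, define
$$A_\tau=\varphi_\tau\,\varphi'_{-\tau}\,\varphi_{-\tau}\,\varphi'_\tau\in G,$$
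where all four moves use $r=\tau$. This map displaces points by at most $4\tau$. It fixes every point farther than $5\tau$ from $S$, because there the four moves are translations that cancel.

We compute $A_\tau(m)$ in the edge chart with origin $m$. The first two moves send $0$ to $\tau v$. During the third move, the point spends the time
$$\tau_0=\max\Big\{0,\ \frac{\tau\,\xi(v)}{1+\xi(v)}\Big\}<\tau$$
in $T$, so it arrives at $\tau v-\tau u-\tau_0v$. The last move adds $\tau u$. Hence
$$A_\tau(m)=m+sv\qquad\text{with }0<s\le\tau.\tag{7}$$

*Step 2: a shifted copy of the edges.* The compact set $S\setminus U$ contains no vertex. The field is transverse to every edge, and its speed outside $V$ lies in $(0,1]$. So there is $\sigma_0>0$, independent of $r$, such that $\varphi_{-\sigma}(S\setminus U)$ misses $S$ whenever $0<\sigma\le\sigma_0$. Equivalently,
$$S\cap\varphi_\sigma(S)\subset U.\tag{8}$$

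Near the vertex of $T$ at which $z$ is largest, trajectories cut across the corner. They enter through an edge $e$ and leave through another edge $e'$. Choose one such segment, from $m\in e$ to $m'\in e'$, of length $\sigma\in(0,\sigma_0]$. Put $b=\varphi_\sigma$, with $r$ so small that a neighborhood of the segment is undamped. Then $b(m)=m'$.

*Step 3: two maps that do not commute.* Take $A_\tau$ from Step 1 at $m$, for a tilt whose chord $v$ is not parallel to $e'$. Set $f=bA_\tau b^{-1}$. By (7), $f(m')=b(m+sv)$. The trajectory of $m+sv$ meets $e'$ at a time that tends to $\sigma$ as $\tau\to0$. This time differs from $\sigma$, because $v$ is not parallel to $e'$. So $f(m')\notin S$ for all small $\tau$.

The flow of $-\delta$ enters $T$ through $e'$. Let $g$ be the map from Step 1 for $-\delta$ at $m'$, with parameter $\tau'$. By (7), $g(m')\ne m'$. If $5\tau'<\operatorname{dist}(f(m'),S)$, then $g$ fixes $f(m')$. Hence
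$$fg(m')\ne f(m')=gf(m'),$$
and $[f,g]\ne\mathrm{id}$.

*Step 4: the support.* By (8) and compactness, there is $\varepsilon>0$ such that every $x\notin U$ is farther than $2\varepsilon$ from $S$ or from $b(S)$. Choose $\tau$, and then $\tau'$, so small that Step 3 applies and the following hold:

- both $f$ and $g$ displace points by less than $\varepsilon$;
- $f$ is supported within distance $\varepsilon$ of $b(S)$;
- $g$ is supported within distance $\varepsilon$ of $S$.

This is possible by Step 1 and the uniform continuity of $b$.

If $x$ is farther than $2\varepsilon$ from $S$, then $g$ fixes both $x$ and $f^{-1}(x)$. If $x$ is farther than $2\varepsilon$ from $b(S)$, then $f$ fixes both $x$ and $g^{-1}(x)$. In either case $[f,g](x)=x$. So $[f,g]$ is a nontrivial element of $G$ that is supported in $U$. ∎
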